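\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{notation}{Notation}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Kam}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Stochastic Maximum Principle with an\\ Arbitrary Default Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove sufficient and necessary maximum principles for a controlled equation with default, where the default time is an arbitrary stopping time. Its compensator may be unbounded, singular or discontinuous, and the Brownian motion may carry a drift whose variation has all exponential moments. The data are $C^1$ and Lipschitz in the state, and the coefficients of the equation grow linearly, uniformly in the control. The results depend on a bound $\kappa$ for the marginal loss at default. The first order principles hold for every default time if $\kappa<1$. For nonconvex control sets and data with bounded continuous second derivatives, a second order condition of Peng's type holds off the atoms of the compensator if $\kappa<1/2$. For $1/2\le\kappa<1$ it is replaced by a condition of any fractional order below $2(1-\kappa)/\kappa$. Two explicit problems show that none of these three bounds can be increased.
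\end{abstract}

\paragraph{Keywords:}
Stochastic maximum principle, default time, singular compensator, enlargement of filtration, spike variation.

\section{Introduction}

This paper concerns the optimal control of a system driven by a Brownian motion $W$ and by the martingale $M=H-\Lambda$, where $H$ is the indicator process of a default time $\tau$ and $\Lambda$ is its compensator. We ask which maximum principles remain true when nothing is assumed about $\Lambda$.

The problem was studied by Bachir Cherif, Agram and Dahl \cite{BAD}, who prove a sufficient principle and an equivalence principle by means of the backward equations of Dumitrescu et al.\ \cite{DGQS}. They assume that $\tau$ has an intensity, that $W$ stays a Brownian motion in the enlarged filtration (immersion), and that the control set is convex. For the equivalence principle they also assume that the state has a square integrable derivative with respect to the control.

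Here $\tau$ is any stopping time, and $W$ may have a drift whose variation has all exponential moments. This covers immersion and all finite honest times. It also covers every random time, provided the Brownian noise is stopped at default. The data are $C^1$ and Lipschitz in the state (Assumption \ref{as:coef}). The decisive quantity is a one-sided Lipschitz constant $\kappa$ of the jump coefficient $\gamma$, see \eqref{eq:kappa}. For $\gamma(x)=-\kappa x$, it is the fraction of the state lost at default. For every default time we prove the following.
\begin{itemize}
\item If $\kappa<1$, the sufficient principle holds. So does the equivalence principle, for convex control sets and data with bounded continuous derivatives in the state and the control. The differentiability of the state is proved, not assumed.
\item If $\kappa<1$ and the control set is any separable metric space, a global necessary condition holds off the atoms of $\Lambda$. Let $G(\eta)$ be the largest increase of a nonlocal Hamiltonian that can be obtained by changing the volatility by less than $\eta$. Then $G(0+)=0$. On the singular continuous part of $\Lambda$, the optimal control maximises this Hamiltonian over the whole control set.
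\item Suppose also that the data have bounded continuous second derivatives in the state. If $\kappa<1/2$, a second order condition of Peng's type holds off the atoms. If $1/2\le\kappa<1$, it may fail for every choice of adjoint processes, but $G(\eta)=O(\eta^\theta)$ for all $\theta<2(1-\kappa)/\kappa$.
\end{itemize}
None of the bounds $1$, $1/2$ and $2(1-\kappa)/\kappa$ can be increased. When $\Lambda_T$ has all exponential moments, for example when the intensity is bounded, $\kappa$ is unrestricted. To our knowledge the fractional condition is of a new type.

Related problems have been treated by several authors.

Gou et al.\ \cite{Gou} extend \cite{BAD} to mean-field systems with several defaults, under immersion and with bounded intensities. Sjursen \cite{Sj} does without martingale representation, but keeps absolutely continuous compensators and a convex control set, and assumes that the derivative process exists.

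For nonconvex control sets, the second order condition is due to Peng \cite{Peng}, and Poisson jumps were considered by Tang and Li \cite{TL}. Song, Tang and Wu \cite{STW} introduced a spike variation which leaves the jumps unchanged, and our auxiliary process $\tilde X$ follows their idea. The closest result to our global principle is that of Ma, Meng and Tang \cite{MMT}. They show that the condition of \cite{TL} can fail, and correct it by a nonlocal term built from the conditional cost of the frozen optimal control. Their noise is a Poisson measure of finite intensity, their data are $C^{k+1}$ with $k>n/2+5$, and their jump map is invertible. Our nonlocal term has the same form as theirs. We treat only one jump, but its compensator is arbitrary, one or two derivatives suffice, and no invertibility is needed. We also use the value function after default, in the spirit of Pham \cite{Pham}, which gives an inequality implying the one with the frozen control.

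Finally, our integrability condition is an analogue of the dominating discount condition in deterministic control on an infinite horizon, see Aseev and Veliov \cite{AV}. Our first counterexample is in the spirit of Halkin \cite{Halkin}.

The plan of the paper is the following.
\begin{itemize}
\item Section 2 describes the noise and proves two lemmas on linear equations.
\item Section 3 contains the sufficient, the equivalence and the global principle.
\item Section 4 applies them to arbitrary default times and shows that the bounds are sharp.
\end{itemize}

\section{Framework}

Fix $T>0$ and a probability space $(\Omega,\G,\PP)$ with a filtration $\mathbb G=(\G_t)$ satisfying the usual conditions. The default time $\tau$ is a stopping time with values in $(0,\infty]$. Let $H_t=\one_{\tau\le t}$, let $\Lambda$ be its predictable compensator, and put $M=H-\Lambda$. Then $\Delta\Lambda\le1$, $\Lambda$ is constant after $\tau$, and
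\begin{equation}\label{eq:comp}
\E[f_\tau\one_{\tau\le T}]=\E\int_0^Tf_t\,d\Lambda_t\qquad\text{for predictable }f\ge0 .
\end{equation}
No martingale representation is assumed. Our standing hypothesis on the continuous noise is as follows.

\begin{assumption}\label{as:W}
$W_t=B_t+\int_0^t\alpha_sds$, where $B$ is a real continuous martingale with $B_0=0$ and $d\langle B\rangle_t\le dt$, the process $\alpha$ is predictable, and $\E\exp(c\int_0^T|\alpha_t|dt)<\infty$ for all $c>0$.
\end{assumption}

Immersion is the case $\alpha=0$. Part $(a)$ of the next lemma is a classical estimate of Garsia's type.

\begin{lemma}\label{lem:exp}
\begin{enumerate}
\item[$(a)$] $\E e^{c\Lambda_T}\le(1-c)^{-1}$ for $0\le c<1$.
\item[$(b)$] Let $W^0$ be a Brownian motion with augmented natural filtration $\mathbb F$, let $\tau$ be any positive random time, and let $\mathbb G$ be the progressive enlargement of $\mathbb F$ by $\tau$. Then Assumption \ref{as:W} holds for $W=W^0_{\cdot\wedge\tau}$. If $\tau$ is a finite honest time, it also holds for $W=W^0$.
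\end{enumerate}
\end{lemma}

\dproof
$(a)$ Let $S=T\wedge\inf\{t:\Lambda_t\ge k\}$, so that $\Lambda_S\le k+1$. By convexity, $e^{c\Lambda_S}-1\le c\int_0^Se^{c\Lambda_t}d\Lambda_t$. By \eqref{eq:comp}, the right side has mean $c\,\E[e^{c\Lambda_\tau}\one_{\tau\le S}]\le c\,\E e^{c\Lambda_S}$. Rearrange and let $k\to\infty$.

$(b)$ Let $Z_t=\PP(\tau>t|\mathcal F_t)$, and let $z$ be the Brownian integrand of its martingale part. We use the formulas of Jeulin--Yor and Barlow \cite[Chapter 5]{AJ}. They say that in both cases $W-\int\alpha\,dt$ is a $\mathbb G$-local martingale, where $\alpha=z/Z_-$ on $[0,\tau]$, while after $\tau$ we have $\alpha=0$ in the first case and $\alpha=-z/(1-Z_-)$ in the second.

Put $I=\int\operatorname{sgn}(z)\,dW^0$, computed in $\mathbb F$, and $\vartheta=\operatorname{sgn}(z)(\one_{[0,\tau]}-\one_{(\tau,\infty)})$. Then $|\alpha|=\vartheta\alpha$. The integral $\int_0^T\vartheta\,dW$ equals $I_{T\wedge\tau}$ in the first case and $2I_{T\wedge\tau}-I_T$ in the second. (This is clear for a simple $\mathbb F$-predictable process in place of $\operatorname{sgn}(z)$, and extends by a monotone class argument.) Hence
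\[
\int_0^T|\alpha_t|dt\le3\sup_{t\le T}|I_t|+\Big|\int_0^T\vartheta\,dB\Big| .
\]
Both terms have Gaussian tails, since each comes from a continuous martingale with bracket at most $T$.
\fproof

We measure time by the clock $\mu_t=t+\Lambda_t$, and choose predictable densities with values in $[0,1]$ such that
\[
dt=a_t\,d\mu_t,\qquad d\Lambda_t=\ell_t\,d\mu_t,\qquad d\langle W\rangle_t=\nu_t\,d\mu_t .
\]
The abbreviation a.e.\ refers to $d\mu\otimes\PP$, and $\mu(D)=\int_0^T\one_Dd\mu$.

Fix constants $L\ge1$ and $\kappa>0$. We say that a matrix process $A$ has \emph{loss at most $\kappa$} if
\begin{equation}\label{eq:kappa}
\xi\cdot A_t\xi\ge-\kappa|\xi|^2,\qquad|\xi-\Delta\Lambda_tA_t\xi|\le e^{\kappa\Delta\Lambda_t}|\xi|\qquad\text{for all }\xi .
\end{equation}
The second inequality is void if $\Lambda$ is continuous. Both hold if the operator norm satisfies $|A_t|\le\kappa$, and both are preserved by averaging. We shall use the following objects.

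\begin{itemize}
\item The critical exponent is $\bar r=\sup\{r\ge0:\E e^{r\kappa\Lambda_T}<\infty\}$. By Lemma \ref{lem:exp}$(a)$,
\begin{equation}\label{eq:rbar}
\bar r\ge1/\kappa\qquad\text{for every default time.}
\end{equation}
\item $K_t=\kappa\Lambda_t+L\int_0^t|\alpha_s|ds$. By H\"older's inequality, $\E e^{rK_T}<\infty$ for $r<\bar r$.
\item $\Theta_t=\int_0^t(1+|\alpha_s|)ds+\Lambda_t+H_t$. All moments of $\Theta_T$ are finite.
\item $\|Y\|_{j,m}=\|\sup_{t\le T}e^{-jK_t}|Y_t|\,\|_{L^m}$ for $j\ge1$ and $2\le m<\infty$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\E\sup_{t\le T}|Y_t|\le C\|Y\|_{j,m}\qquad\text{if $j<\bar r$ and $m$ is large enough.}
\end{equation}
\end{itemize}

Equations driven by semimartingales, with predictable and uniformly Lipschitz coefficients, have unique solutions \cite[Section 16.3]{CE}. We use this without further comment.

\begin{lemma}\label{lem:lin}
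Let $A^1,\dots,A^4$ be predictable matrices of norm at most $L$, where $A^3$ has loss at most $\kappa$. Let $S\le T$ be a stopping time, $U$ an adapted c\`adl\`ag process of finite variation, and
\[
dY=(A^1dt+A^2dW-A^3d\Lambda+A^4dH)Y_-+dU+f\,dB\qquad\text{on }(S,T].
\]
Let $j\ge1$, $m\ge2$ and $e_t=e^{-j(K_t-K_S)}$. Then, with $C=C(m,L,T)$,
\[
\E\Big[\sup_{S\le t\le T}|e_tY_t|^m\Big|\G_S\Big]\le C\,\E[\Xi^m|\G_S],
\]
where $\Xi=|Y_S|+\int_S^Te\,|dU|+(\int_S^Te^2|f|^2d\langle B\rangle)^{1/2}$.
\end{lemma}

\dproof
The equation may be multiplied by the indicator of a set in $\G_S$. So it suffices to prove the unconditional bound, and we may assume $\Xi\in L^m$.

Suppose first that $A^4=0$. Put $Z=eY$ and $Z^*_t=\sup_{S\le s\le t}|Z_s|$. By \eqref{eq:kappa}, the continuous parts satisfy
\[
Z\cdot(\alpha A^2Z\,dt-A^3Z\,d\Lambda^c)\le|Z|^2dK^c,
\]
and the jumps satisfy $|Z_t|\le|Z_{t-}|+e_t|\Delta U_t|$, so that $\Delta|Z_t|^2\le2Z^*_te_t|\Delta U_t|$. It\^o's formula gives
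\[
|Z_t|^2\le2\Xi^2+2Z_t^*\,\Xi+C\int_S^t|Z|^2ds+2\int_S^tZ\cdot(A^2Z+ef)\,dB .
\]
Stop when $|Z|$ first exceeds $k$. The stopped supremum is at most $k+\Xi\in L^m$. The bracket of the last integral is at most $C(Z_t^*)^2(\int_S^t|Z|^2ds+\Xi^2)$. The inequalities of Burkholder--Davis--Gundy and Young therefore give, for the stopped process,
\[
\E(Z^*_{t\vee S})^m\le C\,\E\Xi^m+C\int_0^t\E(Z^*_{s\vee S})^mds .
\]
Apply Gronwall's lemma and let $k\to\infty$.

In general, let $Y'$ solve the equation with $A^4=0$. On $\{S<\tau\le T\}$ we have $Y_{\tau-}=Y'_{\tau-}$. So the term $A^4Y_-dH$ can be included in $dU$, and this adds at most $L\sup|eY'|$ to $\Xi$. Apply the first case to $Y'$ and then to $Y$.
\fproof

In particular, let $S=0$ and $Y_0=0$, and let the forcing term be $f^1dt+f^2dW+f^3dM$. Lemma \ref{lem:lin} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:force}
\|Y\|_{j,m}\le C\sum_{i=1}^3\Big\|\Big(\int_0^Te^{-2jK}|f^i|^2d\Theta\Big)^{1/2}\Big\|_{L^{2m}} .
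\end{equation}

The next lemma will provide both adjoint processes. The fundamental solution need not be invertible.

\begin{lemma}\label{lem:dual}
Let $1\le j<\bar r$ and let $\mathbf A$ be a square matrix of semimartingales. For a stopping time $S\le T$, let $d\Gamma_{S,t}=d\mathbf A_t\,\Gamma_{S,t-}$ and $\Gamma_{S,S}=I$. Assume that for all $m\ge2$ and all $S$,
\begin{equation}\label{eq:Gamma}
\E\Big[\sup_{S\le t\le T}|e^{-j(K_t-K_S)}\Gamma_{S,t}|^m\Big|\G_S\Big]\le C_m .
\end{equation}
Let $\mathbf g$ be bounded and $\G_T$-measurable, and let $\mathbf h$ be bounded and predictable.
\begin{enumerate}
\item[$(a)$] There is a semimartingale $\mathbf p$ such that, for all $S$,
\begin{equation}\label{eq:pformula}
\mathbf p_S=\E\Big[\Gamma_{S,T}^\top\mathbf g+\int_S^T\Gamma_{S,t}^\top\mathbf h_t\,dt\Big|\G_S\Big].
\end{equation}
Moreover $\sup_te^{jK_t}|\mathbf p_t|\in L^s$ for some $s>1$, and
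$\mathbf m=\mathbf p+\int\mathbf h\,dt+\int d\mathbf A^\top\mathbf p_-+[\mathbf A^\top,\mathbf p]$
is a local martingale.
\item[$(b)$] Let $V$ be a semimartingale and $d\mathbf y=d\mathbf A\,\mathbf y_-+dV$, with $\mathbf y_0=V_0=0$ and $\|\mathbf y\|_{j,m}<\infty$ for all $m$. Suppose that $\int\mathbf p_-\cdot dV+[\mathbf p,V]-F$ is a local martingale, where $F_0=0$ and $F$ is the sum of a monotone process and a process of integrable variation. Then $F_T$ is integrable and
\[
\E\Big[\mathbf g\cdot\mathbf y_T+\int_0^T\mathbf h\cdot\mathbf y\,dt\Big]=\E F_T .
\]
\end{enumerate}
\end{lemma}

\dproof
$(a)$ By \eqref{eq:Gamma} and $j<\bar r$, the variable inside \eqref{eq:pformula} is integrable. Put $T_0=0$ and $T_{k+1}=T\wedge\inf\{t>T_k:|\Delta\mathbf A_t|>1/2\}$. Almost surely $T_k=T$ for large $k$. A matrix stochastic exponential whose driver has jumps of norm at most $1/2$ is invertible, as are its left limits, and its inverse is a semimartingale. This applies to $\Gamma_{T_k,\cdot}$ before $T_{k+1}$.

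Let $N^k$ be the martingale closed by the variable inside \eqref{eq:pformula} for $S=T_k$. Set $\mathbf p_T=\mathbf g$, and define $\mathbf p$ on $[T_k,T_{k+1})$ by
\begin{equation}\label{eq:Nk}
\Gamma_{T_k,t}^\top\mathbf p_t+\int_{T_k}^t\Gamma_{T_k,s}^\top\mathbf h_s\,ds=N^k_t .
\end{equation}
Then $\mathbf p$ is a semimartingale. Optional sampling and the identity $\Gamma_{T_k,t}=\Gamma_{S,t}\Gamma_{T_k,S}$ give \eqref{eq:pformula}. In turn, \eqref{eq:pformula} extends \eqref{eq:Nk} to all of $[T_k,T]$. The product rule now gives $\Gamma_{T_k,t-}^\top d\mathbf m_t=dN_t^k$. On $(T_k,T_{k+1}]$ the matrix $\Gamma_{T_k,t-}$ has a locally bounded inverse, so $\mathbf m$ is a local martingale.

Let $1<s'<s<\bar r/j$. By \eqref{eq:Gamma} and the conditional H\"older inequality,
$e^{jK_t}|\mathbf p_t|\le C\,\E[e^{s'jK_T}|\G_t]^{1/s'}$.
Doob's inequality in $L^{s/s'}$ gives the stated integrability.

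$(b)$ By the product rule,
\[
d(\mathbf p\cdot\mathbf y)+\mathbf h\cdot\mathbf y\,dt=\mathbf y_-\cdot d\mathbf m+\mathbf p_-\cdot dV+d[\mathbf p,V].
\]
Thus $\mathbf p\cdot\mathbf y+\int\mathbf h\cdot\mathbf y\,dt-F$ is a local martingale. Its first two terms have integrable suprema, by $(a)$ and \eqref{eq:holder}. Take expectations along a localising sequence, and use dominated and monotone convergence.
\fproof

\section{Stochastic Maximum Principles}

Let the control set $\V$ be a separable metric space. The state takes values in $\R^n$ and solves
\begin{equation}\label{eq:state}
dX_t=b(t,X_t,u_t)dt+\sigma(t,X_t,u_t)dW_t+\gamma(t,X_{t-},u_t)dM_t,\qquad X_0=x_0\in\R^n.
\end{equation}
We maximise the performance functional
\[
J(u)=\E\Big[\int_0^Th(t,X_t,u_t)dt+g(X_T)\Big]
\]
over the set $\mathcal A$ of predictable $\V$-valued processes with $\E\int_0^T|h(t,0,u_t)|dt<\infty$. All the data may depend on $\omega$.

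\begin{assumption}\label{as:coef}
\begin{enumerate}
\item[$(a)$] For fixed $(x,v)$, the processes $b,\sigma,\gamma,h$ are predictable and $g$ is $\G_T$-measurable. The variable $g(0)$ is integrable.
\item[$(b)$] The five functions are continuous in $(x,v)$ and $C^1$ in $x$, and their derivatives in $x$ are bounded by $L$.
\item[$(c)$] $|b|,|\sigma|,|\gamma|\le L$ at $x=0$.
\item[$(d)$] For all $(x,v)$, the Jacobian $\gamma_x(\cdot,x,v)$ has loss at most $\kappa$.
\end{enumerate}
\end{assumption}

\emph{Throughout this section, Assumptions \ref{as:W} and \ref{as:coef} hold and $\bar r>1$.} By \eqref{eq:rbar}, the last condition is automatic if $\kappa<1$.

\begin{theorem}
For $u\in\mathcal A$, equation \eqref{eq:state} has a unique solution. It satisfies $\|X\|_{1,m}<\infty$ for all $m$, and $J(u)$ is finite.
\end{theorem}

\dproof
For $\phi=b,\sigma,\gamma$, write $\phi(t,x,u)=\phi(t,0,u)+\int_0^1\phi_x(t,sx,u)ds\,x$. Lemma \ref{lem:lin} applies with $\Xi\le C(1+\Theta_T)$. Then use \eqref{eq:holder}.
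\fproof

\begin{notation}
Fix $\hat u\in\mathcal A$ with state $\hat X$. A hat on a function, or on one of its derivatives, denotes its value at $(t,\hat X_{t-},\hat u_t)$, or at $\hat X_T$ in the case of $g$. We put
\[
dA=\hat b_x\,dt+\hat\sigma_x\,dW+\hat\gamma_x\,dM,\qquad\Pi(Y)=\hat g_x\cdot Y_T+\int_0^T\hat h_x\cdot Y\,dt .
\]
\end{notation}

By Lemma \ref{lem:lin}, $A$ satisfies \eqref{eq:Gamma} with $j=1$. The \emph{adjoint process} $p$ is given by \eqref{eq:pformula} for $(\mathbf A,\mathbf g,\mathbf h)=(A,\hat g_x,\hat h_x)$. We define predictable processes $q$ and $w$ by
\[
d[p,W]=q\,dt,\qquad d\langle p,M\rangle=w\,d\Lambda .
\]
The first exists by the Kunita--Watanabe inequality. For the second, $[p,M]$ has locally integrable variation because $\sup|p|\in L^1$. By \eqref{eq:comp}, it does not charge predictable $d\Lambda\otimes\PP$-null sets, so neither does its compensator $\langle p,M\rangle$.

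The Hamiltonian, with $b,\sigma,\gamma,h$ evaluated at $(t,x,v)$, is
\[
\Ham(t,x,v)=a_t\{h+(b+\alpha_t\sigma)\cdot p_{t-}+\sigma\cdot q_t\}+\ell_t\,\gamma\cdot w_t .
\]
By Lemma \ref{lem:dual}$(a)$, the process $p+\int\hat\Ham_x\,d\mu$ is a local martingale and $p_T=\hat g_x$. In the setting of \cite{BAD}, this is their adjoint equation, and $\Ham$ is $a_t$ times their Hamiltonian.

If $dV=f^1dt+f^2dW+f^3dM$ with locally bounded predictable $f^i$, the process in Lemma \ref{lem:dual}$(b)$ is
\begin{equation}\label{eq:F}
F=\int\{(f^1+\alpha f^2)\cdot p_-+f^2\cdot q\}dt+\int f^3\cdot w\,d\Lambda .
\end{equation}

\subsection{Sufficient Stochastic Maximum Principle}

\begin{theorem}\label{thm:suff}
Assume that
\begin{enumerate}
\item[$(i)$] $g$ is concave a.s., and $x\mapsto\Ham^*(t,x)=\sup_{v\in\V}\Ham(t,x,v)$ is concave a.e.;
\item[$(ii)$] $\Ham(t,\hat X_{t-},\hat u_t)=\Ham^*(t,\hat X_{t-})$ a.e.
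\end{enumerate}
Then $\hat u$ is optimal.
\end{theorem}

The condition on $\Ham^*$ is Arrow's, used for jump diffusions in \cite{FOS}. It holds if $\V$ is convex and $\Ham$ is concave in $(x,v)$. Once Lemma \ref{lem:dual} is available, the classical argument applies.

\medskip
\dproof
The concave function $\Ham^*(t,\cdot)$ lies above the differentiable function $\Ham(t,\cdot,\hat u_t)$ and touches it at $\hat X_{t-}$. So it is finite, and its supergradient at this point is $\hat\Ham_x$. Let $u\in\mathcal A$ have state $X$, and put $Y=X-\hat X$. It follows that
\[
\mathcal E_t:=\Ham(t,X_{t-},u_t)-\hat\Ham-\hat\Ham_x\cdot Y_{t-}\le0\quad\text{a.e.}
\]
Put $f^\phi=\phi(t,X_{t-},u_t)-\hat\phi-\hat\phi_xY_{t-}$. Then $dY=dA\,Y_-+f^bdt+f^\sigma dW+f^\gamma dM$, and \eqref{eq:F} equals $\int\mathcal E\,d\mu-\int f^hdt$. By concavity of $g$ and Lemma \ref{lem:dual}$(b)$,
\[
J(u)-J(\hat u)\le\E\Big[\Pi(Y)+\int_0^Tf^hdt\Big]=\E\int_0^T\mathcal E\,d\mu\le0 .
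\]
\fproof

\begin{remark}\rm
The proof uses only the adjoint equation and the integrability of $\sup|X|$, $\sup|\hat X|$ and $\sup|p\cdot Y|$. So it also applies, whatever $\bar r$ is, when $X$, $\hat X$ and a solution $p$ of the adjoint equation have square integrable suprema, as in \cite{BAD}.
\end{remark}

\subsection{Equivalence Maximum Principle}

In this subsection only, $\V$ is a convex subset of $\R^d$, and $b,\sigma,\gamma,h$ are $C^1$ in $(x,v)$ with bounded derivatives. Let $\mathcal W(\hat u)$ be the set of bounded predictable $\beta$ such that $\hat u+y\beta$ is $\V$-valued for some constant $y>0$.

\begin{theorem}\label{thm:equiv}
We have $\E\int_0^T|\hat\Ham_v|d\mu<\infty$, and for $\beta\in\mathcal W(\hat u)$,
\begin{equation}\label{eq:dJ}
\frac{d}{dy}J(\hat u+y\beta)\Big|_{y=0+}=\E\int_0^T\hat\Ham_v\cdot\beta\,d\mu .
\end{equation}
Consequently, these two statements are equivalent:
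\begin{enumerate}
\item[$(i)$] The derivative \eqref{eq:dJ} is nonpositive for all $\beta\in\mathcal W(\hat u)$.
\item[$(ii)$] A.e., $\hat\Ham_v\cdot(v-\hat u_t)\le0$ for all $v\in\V$.
\end{enumerate}
If $\V$ is open, the derivative vanishes for all $\beta\in\mathcal W(\hat u)$ if and only if $\hat\Ham_v=0$ a.e.
\end{theorem}

\dproof
For any bounded predictable $\beta$, let
\[
dx=dA\,x_-+(\hat b_v\,dt+\hat\sigma_v\,dW+\hat\gamma_v\,dM)\beta,\qquad x|_{t=0}=0 .
\]
By \eqref{eq:force}, $\|x\|_{1,m}<\infty$ for all $m$. The process \eqref{eq:F} is $\int\hat\Ham_v\cdot\beta\,d\mu-\int\hat h_v\cdot\beta\,dt$. Lemma \ref{lem:dual}$(b)$ with $\beta=\hat\Ham_v/|\hat\Ham_v|$, where $0/0=0$, proves the integrability of $\hat\Ham_v$. The lemma then applies to every bounded $\beta$ and gives
\begin{equation}\label{eq:dualx}
\E\Big[\Pi(x)+\int_0^T\hat h_v\cdot\beta\,dt\Big]=\E\int_0^T\hat\Ham_v\cdot\beta\,d\mu .
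\end{equation}

Now let $\beta\in\mathcal W(\hat u)$, let $X^y$ be the state of $\hat u+y\beta$, and put $Y^y=(X^y-\hat X)/y$. Then $Y^y$ solves the equation of $x$ with $\hat\phi_x,\hat\phi_v$ replaced by the averages $\phi^y_x,\phi^y_v$ over the segment from $(\hat X_-,\hat u)$ to $(X^y_-,\hat u+y\beta)$. By \eqref{eq:force}, $\|Y^y\|_{1,m}\le C_m$. Hence every sequence $y\to0$ has a subsequence along which $X^y\to\hat X$ uniformly, a.s.

The difference $Y^y-x$ solves the linear equation with matrices $\phi^y_x$ and forcing coefficients
\[
(\phi^y_x-\hat\phi_x)x_-+(\phi^y_v-\hat\phi_v)\beta,\qquad\phi=b,\sigma,\gamma .
\]
Along the subsequence these tend to $0$ pointwise. After multiplication by $e^{-K}$ they are bounded by $C(1+\sup e^{-K}|x|)$. By \eqref{eq:force}, dominated convergence and \eqref{eq:holder}, $\E\sup|Y^y-x|\to0$. The derivatives of $h$ and $g$ are bounded and continuous, so the difference quotients of $J$ converge to the left side of \eqref{eq:dualx}. This proves \eqref{eq:dJ}, and hence that $(ii)$ implies $(i)$.

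For the converse, take $\beta=(v-\hat u)\one_D$ with $D=\{\hat\Ham_v\cdot(v-\hat u)>0,\ |\hat u|\le N\}$. By $(i)$, $D$ is null. Let $N\to\infty$ and let $v$ range over a countable dense set. If $\V$ is open, $(ii)$ says that $\hat\Ham_v=0$, and the last assertion follows.
\fproof

\subsection{Global Maximum Principle}

We return to a general control set and assume that $\hat u$ is optimal. Two further objects are needed.

\paragraph{The value after default.}
For a stopping time $S\le T$ and a $\G_S$-measurable $\xi$, let $R_S^u(\xi)=\int_S^Th(t,X_t,u_t)dt+g(X_T)$, where $X$ solves \eqref{eq:state} on $(S,T]$ with $X_S=\xi$. Fix $1<r<\bar r$. By Lemma \ref{lem:lin} and H\"older's inequality, $R^u_S(0)$ is integrable and
\[
\E\big[|R_S^u(\xi)-R_S^u(\xi')|\,\big|\G_S\big]\le C\,\E[e^{rK_T}|\G_S]^{1/r}|\xi-\xi'| .
\]
We apply this at $\tau$, on the set $\{\tau\le T\}$. There, every $\G_{\tau-}$-measurable variable is the value at $\tau$ of a predictable process, which by \eqref{eq:comp} is unique $d\Lambda\otimes\PP$-a.e. Choose a finite predictable $L^\Psi\ge0$ with $L^\Psi_\tau=C\,\E[e^{rK_T}|\G_{\tau-}]^{1/r}$. Choosing versions for rational $x$ and extending by continuity, we obtain a predictable field $\Psi^u_t(x)$, which is $L^\Psi_t$-Lipschitz in $x$ and satisfies
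\[
\Psi^u_\tau(\xi)=\E[R^u_\tau(\xi)|\G_{\tau-}]\qquad\text{for $\G_{\tau-}$-measurable }\xi .
\]
Take a sequence $(u^k)$ in $\mathcal A$ which realises $\operatorname{ess\,sup}_u\Psi^u_\tau(x)$ for every rational $x$. The value after default is $\Psi=\sup_k\Psi^{u^k}$. For each $u$, we have $\Psi_\tau(\cdot)\ge\Psi_\tau^u(\cdot)$ a.s.

Let $u\in\mathcal A$ have state $X$. The variable $X_\tau=X_{\tau-}+(1-\Delta\Lambda_\tau)\gamma(\tau,X_{\tau-},u_\tau)$ is $\G_{\tau-}$-measurable. Use $u$ up to time $\tau$, and afterwards the control among $u,u^1,\dots,u^k$ whose field is largest at $X_\tau$. This is admissible. Letting $k\to\infty$, we get
\begin{equation}\label{eq:DP}
J(u)+\E\big[(\Psi_\tau-\Psi^u_\tau)(X_\tau)\one_{\tau\le T}\big]\le J(\hat u).
\end{equation}
The choice $u=\hat u$ gives
\begin{equation}\label{eq:touch}
\Psi_\tau(\hat X_\tau)=\Psi^{\hat u}_\tau(\hat X_\tau)\qquad\text{on }\{\tau\le T\}.
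\end{equation}
So, after a change on a $d\Lambda\otimes\PP$-null set, $\Psi_t$ is finite and $L_t^\Psi$-Lipschitz.

With $b,\sigma,\gamma,h$ evaluated at $(t,\hat X_{t-},v)$, define the nonlocal Hamiltonian
\[
\Kam_t(v)=a_t\{h+(b+\alpha_t\sigma)\cdot p_{t-}+\sigma\cdot q_t\}+\ell_t\{\Psi_t(\hat X_{t-}+\gamma)-\gamma\cdot p_{t-}\}.
\]
Put $\delta\Kam_t(v)=\Kam_t(v)-\Kam_t(\hat u_t)$, $\delta\sigma_t(v)=\sigma(t,\hat X_{t-},v)-\hat\sigma$ and
\[
G_t(\eta)=\sup\{\delta\Kam_t(v):v\in\V,\ \nu_t|\delta\sigma_t(v)|^2<\eta^2\}\in[0,\infty],\qquad\eta>0 .
\]
By continuity, the supremum may be taken over a fixed dense sequence in $\V$. Hence $G(\eta)$ is predictable.

\paragraph{The second adjoint process.}
This is needed only when $\bar r>2$ and the data are $C^2$ in $x$ with bounded second derivatives. For a symmetric matrix $Q$, write $\phi_{xx}[Q]=\sum_{i,k}Q_{ik}\partial_i\partial_k\phi$. Consider the linear system
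\begin{equation}\label{eq:aug}
\begin{aligned}
dQ&=dA\,Q_-+Q_-dA^\top+\hat\sigma_xQ\hat\sigma_x^\top d\langle W\rangle+\hat\gamma_xQ_-\hat\gamma_x^\top d[M],\\
dz&=dA\,z_-+\hat b_{xx}[Q]dt+\hat\sigma_{xx}[Q]dW+\hat\gamma_{xx}[Q_-]dM .
\end{aligned}
\end{equation}
It satisfies \eqref{eq:Gamma} for $2<j<\bar r$. Indeed, $Q_t=\Gamma_{S,t}Q_S\Gamma_{S,t}^\top$, where $\Gamma$ is the fundamental solution of $A$, so $Q$ obeys the bound with exponent $2$. Also $d\Theta\le dt+dH+C\,dK$, so $\int_S^Te^{-(j-2)(K_t-K_S)}d\Theta_t$ is bounded by a constant. Lemma \ref{lem:lin} then gives the bound for $z$.

We let $P$ be the matrix component of the process \eqref{eq:pformula} for this system, with $\mathbf g=(\hat g_{xx},\hat g_x)$ and $\mathbf h=(\hat h_{xx},\hat h_x)$.

\begin{theorem}\label{thm:global}
Let $\hat u$ be optimal and $\bar r>1$. Statements $(a)$--$(c)$ hold a.e.\ on $\{\Delta\Lambda=0\}$.
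\begin{enumerate}
\item[$(a)$] $G_t(\eta)\to0$ as $\eta\to0$. In particular, $\Kam_t(v)\le\Kam_t(\hat u_t)$ whenever $\nu_t\,\delta\sigma_t(v)=0$.
\item[$(b)$] Suppose that $b_x,\sigma_x,\gamma_x,h_x,g_x$ are H\"older continuous in $x$ of order $\zeta\in(0,1]$, uniformly in $(\omega,t,v)$. Then, as $\eta\to0$,
\[
G_t(\eta)=O(\eta^\theta)\qquad\text{for every }0<\theta<2\min(\zeta,\bar r-1).
\]
\item[$(c)$] Suppose that $\bar r>2$ and that $b,\sigma,\gamma,h,g$ are $C^2$ in $x$ with bounded second derivatives. Then
\[
\delta\Kam_t(v)+\tfrac12\nu_t\,\delta\sigma_t(v)^\top P_{t-}\,\delta\sigma_t(v)\le0\qquad\text{for all }v\in\V .
\]
\end{enumerate}
The atoms of $\Lambda$ are covered by a one-step inequality.
\begin{enumerate}
\item[$(d)$] For every predictable time $S$ with values in $(0,T]$, every $v\in\V$ and every $u\in\mathcal A$,
\[
\E\big[R^u_S(\hat X_{S-}+\gamma(S,\hat X_{S-},v)\Delta M_S)\big|\G_{S-}\big]\le\E\big[R_S^{\hat u}(\hat X_S)\big|\G_{S-}\big]\quad\text{a.s.}
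\]
\end{enumerate}
\end{theorem}

We make two comments before the proof. First, $\Psi\ge\Psi^{\hat u}$ and \eqref{eq:touch} show that $(a)$--$(c)$ remain true with the frozen field $\Psi^{\hat u}$ in place of $\Psi$. In that form, $(c)$ corresponds to the condition of \cite{MMT}.

Second, $a=\nu=0$ on the singular continuous part of $\Lambda$. There, by $(a)$, $\hat u_t$ maximises $\Psi_t(\hat X_{t-}+\gamma)-\gamma\cdot p_{t-}$ over all of $\V$. For instance, let $\tau$ be the time at which the local time at $0$ of a Brownian motion $W$ exceeds an independent exponential level. Then this is a condition on the zero set of $W$. That set is Lebesgue null, yet default can only occur on it.

\medskip
\dproof
\emph{Step 1: the spike variations.} For $N\in\mathbb N$, consider the predictable set on which
\[
\Delta\Lambda=0,\qquad K+\mu+|\hat X_-|+|p_-|+|q|+|\alpha|+L^\Psi\le N .
\]
In case $(c)$ we also require $|P_-|+|q^P|\le N$, where $d[P,W]=q^Pdt$. Let $\Sigma$ be the intersection of this set with either $[0,\tau]$ or $(\tau,T]$. Countably many such sets cover $\{\Delta\Lambda=0\}$, so it suffices to argue on one of them. Note that $\mu(\Sigma)\le N$.

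Let $D_0\subset\Sigma$ be predictable and let $0<\varepsilon\le1$. Let $v$ be a predictable $\V$-valued process with $\nu|\delta\sigma(v)|^2\le\eta^2$ on $D_0$. Since $\mu$ has no atoms in $D_0$, the predictable set $\{t\in D_0:\mu(D_0\cap[0,t])\le\varepsilon\}$ has measure $\varepsilon\wedge\mu(D_0)$. Intersecting it with $\{|h(t,0,v_t)|\le k\}$ for $k$ large, we obtain a predictable $D\subset D_0$ with
\begin{equation}\label{eq:D}
\mu(D)\le\varepsilon,\qquad\E\mu(D)\ge\tfrac12\E[\varepsilon\wedge\mu(D_0)].
\end{equation}
The control $u$ which equals $v$ on $D$ and $\hat u$ elsewhere is admissible. Let $X$ be its state and put
\[
\rho=\varepsilon+\eta\sqrt\varepsilon .
\]
The constants below may depend on $N$ and $m$, but not on $D_0,v,k,\varepsilon,\eta$.

\medskip
\emph{Step 2: the basic inequality.} Let $\tilde X_0=x_0$ and
\[
d\tilde X=b(t,\tilde X,u)dt+\sigma(t,\tilde X,u)dW-\gamma(t,\tilde X_-,u)d\Lambda+\gamma(t,\tilde X_-,\hat u)dH .
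\]
Put $Y=\tilde X-\hat X$, $\tilde J=\E[\int_0^Th(t,\tilde X,u)dt+g(\tilde X_T)]$ and $\phi^\delta(x)=\phi(t,x,v_t)-\phi(t,x,\hat u_t)$. With averaged derivatives as matrices, $Y$ solves an equation as in Lemma \ref{lem:lin}, with forcing term
\[
\one_D\{b^\delta(\hat X_-)dt+\sigma^\delta(\hat X_-)dW-\gamma^\delta(\hat X_-)d\Lambda\}.
\]
Here $\Xi\le C\rho$, so $\|Y\|_{1,m}\le C\rho$.

Let $dV$ be the same forcing term with $\tilde X_-$ in place of $\hat X_-$. It is continuous, since $\Delta\Lambda=0$ on $D$. Let $d\bar Y=dA\,\bar Y_-+dV$ and $\bar Y_0=0$. On $D$ we have $|Y_-|\le e^N\sup e^{-K}|Y|$, and likewise for $\bar Y$. Using Lemma \ref{lem:lin} again, we obtain
\begin{equation}\label{eq:Y}
\|Y\|_{1,m}+\|\bar Y\|_{1,m}\le C\rho,\qquad\E\int_D(|Y_-|+|\bar Y_-|)d\mu\le C\varepsilon\rho .
\end{equation}

Define the Taylor remainders $\mathsf r^\phi=\phi(t,\tilde X_-,\hat u)-\hat\phi-\hat\phi_xY_-$ for $\phi=b,\sigma,\gamma,h$, and $\mathsf r^g=g(\tilde X_T)-\hat g-\hat g_x\cdot Y_T$. The difference $Z=Y-\bar Y$ solves
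\begin{equation}\label{eq:Z}
dZ=dA\,Z_-+\mathsf r^bdt+\mathsf r^\sigma dW+\mathsf r^\gamma dM,\qquad Z_0=0 .
\end{equation}
With $\mathcal R=\Pi(Z)+\int_0^T\mathsf r^hdt+\mathsf r^g$, we have
\[
\tilde J-J(\hat u)=\E\Big[\int_Dh^\delta(\tilde X_-)dt+\Pi(\bar Y)+\mathcal R\Big].
\]
Since $V$ is continuous, $d[p,V]=\one_D\sigma^\delta(\tilde X_-)\cdot q\,dt$. Lemma \ref{lem:dual}$(b)$ therefore gives
\begin{equation}\label{eq:tildeJ}
\tilde J-J(\hat u)=\E\int_D\Big(a\{h^\delta+(b^\delta+\alpha\sigma^\delta)\cdot p_-+\sigma^\delta\cdot q\}-\ell\,\gamma^\delta\cdot p_-\Big)(\tilde X_-)\,d\mu+\E\mathcal R .
\end{equation}

We now restore the jump. By uniqueness, $X=\tilde X$ before $\tau$, and $X=\tilde X$ on $[0,T]$ if $\tau\notin D$. The event $\{\tau\in D\}$ belongs to $\G_{\tau-}$. It is empty unless $\Sigma\subset[0,\tau]$, and in that case $u=\hat u$ after $\tau$. Hence
\[
J(u)=\tilde J+\E\big[\one_{\tau\in D}\big(\Psi_\tau^{\hat u}(X_\tau)-\Psi_\tau^{\hat u}(\tilde X_\tau)\big)\big],
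\]
and $\Psi^u_\tau=\Psi^{\hat u}_\tau$ on $\{\tau\in D\}$. The integrand in \eqref{eq:DP} is nonnegative, so we may restrict it to $\{\tau\in D\}$. Together with \eqref{eq:comp}, this yields
\[
J(\hat u)\ge\tilde J+\E\int_D\Big\{\Psi_t\big(\tilde X_-+\gamma(t,\tilde X_-,v)\big)-\Psi^{\hat u}_t\big(\tilde X_-+\gamma(t,\tilde X_-,\hat u)\big)\Big\}d\Lambda .
\]
On $\Sigma$, the integrands here and in \eqref{eq:tildeJ} are $C$-Lipschitz functions of $\tilde X_-$. By \eqref{eq:Y}, replacing $\tilde X_-$ with $\hat X_-$ costs at most $C\varepsilon\rho$. After this, \eqref{eq:touch} allows us to replace $\Psi^{\hat u}$ with $\Psi$. We arrive at
\begin{equation}\label{eq:basic}
\E\int_D\delta\Kam_t(v_t)\,d\mu_t+\E\mathcal R\le C\varepsilon\rho .
\end{equation}

\medskip
\emph{Step 3: proof of $(a)$.} Consider any sequence of spike variations with $\rho\to0$. By \eqref{eq:Y}, along a subsequence $\sup|Y|\to0$ a.s. Then $|\mathsf r^\phi_t|\le\varpi_t|Y_{t-}|$, where $\varpi_t\le2L$ and $\varpi_t\to0$ for each $t$. The same holds for $\mathsf r^g$. Apply \eqref{eq:force} to \eqref{eq:Z}. The Cauchy--Schwarz inequality, dominated convergence and \eqref{eq:holder} give
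\begin{equation}\label{eq:small}
\|Z\|_{1,m}=o(\rho)\ \text{ for all }m,\qquad\E|\mathcal R|=o(\rho).
\end{equation}

Fix $c>0$ and let $D_0=\Sigma\cap\{G(0+)>c\}$. Given $\varepsilon$, take $\eta=\sqrt\varepsilon$, so that $\rho=2\varepsilon$. On $D_0$, let $v_t$ be the first point of the dense sequence with $\nu_t|\delta\sigma_t(v_t)|^2<\eta^2$ and $\delta\Kam_t(v_t)>c$. Elsewhere put $v=\hat u$. This process is predictable. By \eqref{eq:D}, \eqref{eq:basic} and \eqref{eq:small}, $\E[\varepsilon\wedge\mu(D_0)]=o(\varepsilon)$. But
\begin{equation}\label{eq:limit}
\varepsilon^{-1}\E[\varepsilon\wedge\mu(D_0)]\to\PP(\mu(D_0)>0)\qquad\text{as }\varepsilon\to0 .
\end{equation}
So $D_0$ is null, which proves $(a)$.

\medskip
\emph{Step 4: proof of $(b)$.} Choose $\zeta'$ with $\theta/2<\zeta'<\min(\zeta,\bar r-1)$, and put $j=1+\zeta'<\bar r$. The derivatives are bounded, so they are also H\"older continuous of order $\zeta'$. Hence $|\mathsf r^\phi|\le C|Y_-|^j$ and $|\mathsf r^g|\le C|Y_T|^j$. By \eqref{eq:force}, \eqref{eq:Y} and \eqref{eq:holder},
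\[
\|Z\|_{j,m}\le C\rho^j,\qquad\E|\mathcal R|\le C\rho^j .
\]
For $0<\eta\le1$, take $\varepsilon=\eta^2$ and $D_0=D_0^\eta=\Sigma\cap\{G(\eta)>\eta^\theta\}$. Select $v$ as in Step 3, with $c=\eta^\theta$. Then \eqref{eq:D} and \eqref{eq:basic} give
\[
\eta^\theta\,\E[\varepsilon\wedge\mu(D_0^\eta)]\le C\varepsilon^{1+\zeta'} .
\]
Since $\mu(D_0^\eta)\le N$, we have $\mu(D_0^\eta)\le N\varepsilon^{-1}(\varepsilon\wedge\mu(D_0^\eta))$. Therefore
\[
\E\mu(D_0^\eta)\le C\eta^{2\zeta'-\theta}.
\]
This is summable over $\eta=2^{-i}$. By the Borel--Cantelli lemma, a.e.\ on $\Sigma$ we have $G_t(2^{-i})\le2^{-i\theta}$ for all large $i$. As $G_t$ is nondecreasing, $G_t(\eta)=O(\eta^\theta)$. It suffices to apply this to rational $\theta$.

\medskip
\emph{Step 5: proof of $(c)$.} Fix $v\in\V$ and $c>0$. Let $D_0$ be the subset of $\Sigma$ on which the left side in $(c)$ exceeds $c$. We may take $\eta=2L(1+N)$, so that $\rho\le C\sqrt\varepsilon$. Let $Q=\bar Y\bar Y^\top$, and let $z$ solve the second equation in \eqref{eq:aug} with $z_0=0$. By Taylor's formula,
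\[
\big|\mathsf r^\phi-\tfrac12\hat\phi_{xx}[Q_-]\big|\le\varpi|Y_-|^2+C(|Y_-|+|\bar Y_-|)|Z_-|,
\]
where $\varpi$ is bounded and tends to $0$ as in Step 3. The same holds for $g$. By \eqref{eq:force}, \eqref{eq:Y} and \eqref{eq:small}, $\|Z-\frac12z\|_{2,m}=o(\varepsilon)$. Since $\bar r>2$, \eqref{eq:holder} gives
\[
\E\mathcal R=\tfrac12\E\Big[\Pi(z)+\hat g_{xx}[Q_T]+\int_0^T\hat h_{xx}[Q]dt\Big]+o(\varepsilon).
\]

Put $f=\one_D\sigma^\delta(\tilde X_-)$. By the product rule, $(Q,z)$ solves \eqref{eq:aug} with the following continuous term added to the first equation:
\[
ff^\top d\langle W\rangle+dV\,\bar Y_-^\top+\bar Y_-dV^\top+(\hat\sigma_x\bar Y_-f^\top+f\bar Y_-^\top\hat\sigma_x^\top)d\langle W\rangle .
\]
Apply Lemma \ref{lem:dual}$(b)$ to this system. The processes $P_-$, $q^P$ and $\alpha$ are bounded on $D$. So all terms except the first contribute at most $C\,\E\int_D(1+|Y_-|)|\bar Y_-|d\mu\le C\varepsilon\rho$. In the first term, replacing $f$ with $\one_D\delta\sigma(v)$ also costs at most $C\varepsilon\rho$. Thus
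\[
\E\mathcal R=\tfrac12\E\int_D\nu\,\delta\sigma(v)^\top P_-\,\delta\sigma(v)\,d\mu+o(\varepsilon).
\]
Now \eqref{eq:basic} gives $\E\mu(D)=o(\varepsilon)$, and $D_0$ is null by \eqref{eq:D} and \eqref{eq:limit}. Let $c\to0$, let $v$ range over a dense sequence, and use continuity in $v$.

\medskip
\emph{Step 6: proof of $(d)$.} Let $\Omega'\in\G_{S-}$. On $\Omega'$, replace $\hat u$ by $v$ at time $S$ and by $u$ after $S$. The new control is predictable and admissible, and its performance is at most $J(\hat u)$. This is the inequality in $(d)$, integrated over $\Omega'$.
\fproof

\section{Application: Sharp Bounds on the Loss at Default}

We now determine which losses $\kappa$ are compatible with each principle when the default time is arbitrary.

\begin{theorem}\label{thm:sharp}
Consider problems satisfying Assumptions \ref{as:W} and \ref{as:coef}. In $(b)$ and $(c)$, let the data also be $C^2$ in $x$ with bounded second derivatives.
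\begin{enumerate}
\item[$(a)$] If $\kappa<1$, Theorems \ref{thm:suff}, \ref{thm:equiv} and \ref{thm:global}$(a)$ apply for every default time. For each $\kappa\ge1$, there is a problem with bounded $C^1$ data whose optimal control violates Theorem \ref{thm:equiv}$(ii)$ and Theorem \ref{thm:global}$(a)$, with $p$ given by \eqref{eq:pformula}. If $\kappa>1$, it violates them for every choice of $(p,q,w)$.
\item[$(b)$] If $\kappa<1/2$, Theorem \ref{thm:global}$(c)$ applies for every default time. For each $\kappa\in[1/2,1)$, there is a problem whose optimal control violates its conclusion for every choice of $(p,q,P)$.
\item[$(c)$] Let $1/2\le\kappa<1$. For every default time and every optimal control, a.e.\ on $\{\Delta\Lambda=0\}$, we have $G_t(\eta)=O(\eta^\theta)$ for all $0<\theta<2(1-\kappa)/\kappa$. There is a problem in which this fails for all $\theta>2(1-\kappa)/\kappa$.
\end{enumerate}
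In all the counterexamples, $\tau$ has an intensity and immersion holds.
\end{theorem}

\dproof
The positive assertions follow from \eqref{eq:rbar}.

For the counterexamples, let $T=3$ and $x_0=0$. Let $W$ be a Brownian motion, $\mathbf e$ an independent standard exponential variable, and $\Omega_0=\{W_2>W_1\}$. Put $\tau=3-e^{-\mathbf e}$ on $\Omega_0$ and $\tau=3+\mathbf e$ otherwise. Let $\mathbb G$ be generated by $W$ and $H$.

Then $W$ is a $\mathbb G$-Brownian motion, and $\PP(\tau\ge t)>0$ for all $t$. On $[0,3]$ the intensity is $\one_{\Omega_0}\one_{2<t\le\tau}/(3-t)$, so $\Lambda_3=\mathbf e\one_{\Omega_0}$. Put $\Upsilon=e^{\kappa\mathbf e}$. The event $\Omega_0$, the variable $\Upsilon$ and $\G_1$ are independent, and
\[
\PP(\Omega_0)=\tfrac12,\qquad\PP(\Upsilon\ge y)=y^{-1/\kappa}\quad(y\ge1).
\]
In both problems below, $b$, $\sigma$ and $h$ vanish for $t>1$, and we give their values for $t\le1$. On $[0,1]$ we have $a=\nu=1$ and $\ell=0$, so the two Hamiltonians agree there.

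\medskip
\emph{First problem: $\kappa\ge1$.} Choose $\varrho\ge1$ such that $\cos(x-\kappa\sin x)\le0$ whenever $|x|<\pi$ and $|\tan(x/2)|\ge\varrho$. Put $c=\frac12(2\varrho)^{-1/\kappa}$. Let $n=1$, $\V=[-1,1]$, $\sigma=0$ and
\[
b=\begin{cases}v,&\kappa=1,\\|v|^\kappa,&\kappa>1,\end{cases}\qquad\gamma=-\kappa\sin x,\qquad h=cv,\qquad g=\cos x-1 .
\]
For any control, $|X_1|\le1$ and $|\int_0^1u\,dt|\le|X_1|^{1/\kappa}$. Between times $1$ and $\tau$ we have $dX=\kappa\sin X\,d\Lambda$. So on $\Omega_0$,
\[
|X_{\tau-}|<\pi,\qquad|\tan(X_{\tau-}/2)|=\Upsilon|\tan(X_1/2)|\ge\Upsilon|X_1|/2 .
\]
Thus $g(X_3)\le-1$ on $\Omega_0\cap\{\Upsilon|X_1|\ge2\varrho\}$. Given $\G_1$, this event has probability $c|X_1|^{1/\kappa}$. Since $g\le0$, we get $J(u)\le0=J(0)$, and $\hat u=0$ is optimal.

Here $\hat X=0$ and $\hat g_x=\hat h_x=0$, so \eqref{eq:pformula} gives $p=0$. Therefore $\hat\Ham_v=c>0$ on $[0,1]$, although $0$ is an interior point of $\V$. If $\kappa>1$, then $\hat b_v=0$, so $\hat\Ham_v=c$ whatever the adjoint processes are. This proves $(a)$.

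\medskip
\emph{Second problem: $1/2\le\kappa<1$.} For $s\in[0,1]$, put
\[
\varphi(s)=s^{(1-\kappa)/\kappa}\quad\text{if }\kappa>\tfrac12,\qquad\varphi(s)=s\log(e/s)\quad\text{if }\kappa=\tfrac12 .
\]
The functions $\varphi(s)$ and $\sqrt s\,\varphi(\sqrt s)$ are concave, increasing and zero at $0$. Moreover,
\begin{equation}\label{eq:phi}
s\varphi(s)\le\E\min(s^2\Upsilon^2,1).
\end{equation}
For $\kappa>1/2$ this holds because $\PP(\Upsilon\ge1/s)=s^{1/\kappa}$. For $\kappa=1/2$ the right side equals $s^2(1+2\log(1/s))$.

Let $\Phi(s)=s^2/(1+s)$ for $s\ge0$. This function is convex and increasing, and $\min(s^2,1)\le2\Phi(s)$. The map $x\mapsto\Phi(|x|)$ is $C^2$ with bounded first and second derivatives. Take $n=2$, $\V=[0,1]\times[-1,1]$ and
\[
b=(v_1,0),\qquad\sigma=(0,v_2),\qquad\gamma=-\kappa x,
\]
\[
h=\tfrac1{24}\big\{v_1\varphi(v_2^2)+|v_2|\varphi(|v_2|)\big\},\qquad g=-\Phi\big(|x|/(1-\kappa)\big).
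\]
We claim that $\hat u=0$ is optimal. Let $u=(u_1,u_2)$ be any control, with state $X=(X^1,X^2)$. On $\Omega_0$ we have $X_3=(1-\kappa)\Upsilon X_1$, so
\begin{equation}\label{eq:gbound}
\E g(X_3)\le-\tfrac12\E\Phi(\Upsilon|X_1|).
\end{equation}

Put $I=\int_0^1u_2^2dt$ and $s=\max(X^1_1,\sqrt I)\le1$. If $s=0$ there is no running reward. Otherwise, apply Jensen's inequality to the measure $u_1dt/s$, which has mass at most $1$, and to Lebesgue measure. This gives
\[
\int_0^1u_1\varphi(u_2^2)dt\le s\varphi(I/s)\le s\varphi(s),\qquad\int_0^1|u_2|\varphi(|u_2|)dt\le\sqrt I\varphi(\sqrt I)\le s\varphi(s).
\]
By \eqref{eq:phi} and independence,
\begin{equation}\label{eq:hbound}
\E\int_0^1h\,dt\le\tfrac1{12}\Big\{\E\min\big(\Upsilon^2(X_1^1)^2,1\big)+\E\min(\Upsilon^2I,1)\Big\}.
\end{equation}
The first expectation on the right is at most $2\E\Phi(\Upsilon|X_1|)$.

For the second, note that $X^2$ is a continuous martingale on $[0,1]$ with $\langle X^2\rangle_1=I$. Fix $y>0$ and let $S=1\wedge\inf\{t:y|X^2_t|\ge1\}$. Then
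\[
\begin{aligned}
\E\min(y^2I,1)&\le y^2\E\langle X^2\rangle_S+\PP(S<1)\le2y^2\E|X^2_S|^2\\
&\le4\E\Phi(y|X^2_S|)\le4\E\Phi(y|X_1|).
\end{aligned}
\]
Here we used $y|X_S^2|\le1$, and then the submartingale property of $\Phi(y|X^2|)$. Integrate over the law of $\Upsilon$. The right side of \eqref{eq:hbound} is then at most $\frac12\E\Phi(\Upsilon|X_1|)$. With \eqref{eq:gbound}, this gives $J(u)\le0=J(0)$, which proves the claim.

For $t\le1$ and $v=(0,v_2)$, the inequality in Theorem \ref{thm:global}$(c)$ reads
\[
\tfrac1{24}|v_2|\varphi(|v_2|)+q_2v_2+\tfrac12P_{22}v_2^2\le0 .
\]
Add this to the same inequality for $-v_2$ and divide by $v_2^2$. Since $\varphi(s)/s\to\infty$ as $s\to0$, no values of $q$ and $P$ satisfy it for all $v_2$. This proves $(b)$.

Finally, \eqref{eq:pformula} gives $p=0$, and hence $q=0$. Taking $v=(1,v_2)$ with $v_2\uparrow\eta\le1$, we find that for $t\le1$,
\[
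G_t(\eta)\ge\tfrac1{24}\varphi(\eta^2)\ge\tfrac1{24}\eta^{2(1-\kappa)/\kappa}.
\]
This proves $(c)$.
\fproof

\begin{remark}\rm
Two borderline questions are not settled here. One is whether the endpoint $\theta=2(1-\kappa)/\kappa$ is allowed when $1/2<\kappa<1$. The other is whether, at $\kappa=1$, the first order condition can be recovered with a solution of the adjoint equation other than \eqref{eq:pformula}.
\end{remark}

\end{document}
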